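\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\im}[1]{\boldsymbol{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{AE inverse nonnegativity of interval matrices\\ is $\forall\exists\R$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval matrix with universally and existentially quantified entries is AE inverse nonnegative if every realization of the universal entries can be completed to a matrix with a nonnegative inverse. Without existential entries, Kuttler's theorem reduces this property to two real matrices. Hlad\'{\i}k raised the problems of characterizing the general case and of choosing the existential entries. We prove that, for rational data, deciding AE inverse nonnegativity is complete for the $\forall\exists$ theory of the reals, and deciding whether one choice serves all realizations is $\exists\R$-complete. Both results hold even if only diagonal entries are uncertain, and they are part of a classification of all fixed quantifier prefixes. They follow from a universality theorem: every relatively open semialgebraic subset of a cube occurs as the set of completable realizations. We also determine how many existential entries are tractable. The AE problem is polynomial for one, co-NP-hard for two, and $\forall\R$-complete for every fixed number greater than two. Finally, for inverse M-matrices, the AE problem is $\forall\exists\R$-complete and the completion problem is $\exists\R$-complete.
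\end{abstract}

\textbf{Keywords:}\textit{ Interval matrix, inverse nonnegative matrix, inverse M-matrix, matrix completion, theory of the reals.}

\section{Introduction}

A nonsingular matrix $A$ is \emph{inverse nonnegative} if $A^{-1}\geq0$, and \emph{inverse positive} if $A^{-1}>0$. All inequalities are entrywise. Inverse nonnegativity says that $Ax\geq0$ implies $x\geq0$, which is the discrete form of a comparison principle \cite{BerPle,Col}. It is also one of the few sufficient conditions for nonsingularity that remain easy to verify for uncertain data; see the survey \cite{HlaOver}.

By an interval matrix we mean a box
$$
\im{A}=[\ul{A},\ol{A}]=\{A;\ \ul{A}\leq A\leq\ol{A}\}.
$$
Its radius is $A_\Delta=\frac12(\ol{A}-\ul{A})$, and an entry is \emph{uncertain} if its radius is positive. A square interval matrix is \emph{regular} if it contains no singular matrix. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and $\circ$ for the entrywise product. In all statements on complexity, the data are rational.

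\begin{theorem}[Kuttler \cite{Kut}; see also \cite{HlaOver,Roh}]\label{thmKut}
All matrices in $\im{A}$ are inverse nonnegative if and only if $\ul{A}$ and $\ol{A}$ are. In that case, $\ol{A}^{-1}\leq A^{-1}\leq\ul{A}^{-1}$ for each $A\in\im{A}$.
\end{theorem}

In the AE model \cite{HlaAE,Sha}, some uncertain entries are disturbances and the others can be adjusted in response. We call them \emph{universal} and \emph{existential}, respectively, and we split $\im{A}=\im{A}^\forall+\im{A}^\exists$ accordingly. A matrix $A^\forall\in\im{A}^\forall$ is a \emph{scenario}. We identify it with the vector of values of the universal entries.

\begin{definition}
A scenario $A^\forall$ is \emph{good} if $A^\forall+A^\exists$ is inverse nonnegative for some $A^\exists\in\im{A}^\exists$. The matrix $\im{A}$ is \emph{AE inverse nonnegative} if all scenarios are good.
\end{definition}

This class was introduced by Hlad\'{\i}k \cite{HlaReg} in his search for verifiable conditions that guarantee AE solvability of interval systems. He gave polynomial tests for the AE versions of M-matrices and H-matrices. For inverse nonnegativity \cite[Section~4.3]{HlaReg}, he suspected that no simple characterization exists. He proposed the sufficient condition
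\begin{align}\label{eqEA}
\exists A^\exists\in\im{A}^\exists\ \ \forall A^\forall\in\im{A}^\forall:\quad (A^\forall+A^\exists)^{-1}\geq0,
\end{align}
and left open how to find such an $A^\exists$.

We settle both problems in terms of computational complexity. Recall that $\exists\R$, $\forall\R$, $\forall\exists\R$, etc., consist of the problems that reduce in polynomial time to deciding first-order sentences over $\R$ with the indicated blocks of quantifiers \cite{Comp,SchSte}. In particular, $\mathrm{NP}\subseteq\exists\R$ and $\Pi_2^p\subseteq\forall\exists\R$. Our results are the following.
\begin{itemize}
\item
Every relatively open semialgebraic subset of the cube $[1,2]^m$ is the set of good scenarios of an interval matrix with a diagonal radius (Theorem~\ref{thmUniv} and Corollary~\ref{corOpen}).
\item
Deciding AE inverse nonnegativity is $\forall\exists\R$-complete, and deciding \eqref{eqEA} is $\exists\R$-complete. For any fixed prefix, a final universal block can be removed by Theorem~\ref{thmKut}, and the problem is complete for the class of the remaining prefix (Theorem~\ref{thmPrefix}).
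\item
Kuttler's test has a polynomial extension to one existential entry (Theorem~\ref{thmOne}). Two existential entries make the problem co-NP-hard, and three make it $\forall\R$-complete (Theorem~\ref{thmFew}).
\item
Inverse M-matrices are universal for closed semialgebraic subsets of the cube. Their AE problem is $\forall\exists\R$-complete, and their completion problem is $\exists\R$-complete (Theorem~\ref{thmIM} and Corollary~\ref{corIM}).
\end{itemize}

We are not aware of earlier hardness results for these problems. The closest one is due to Vlassis \cite{Vla}, who showed that finding an M-matrix in a polytope of matrices is NP-hard. There the entries depend on each other, whereas here each parameter occupies a single entry. Intervals consisting entirely of inverse M-matrices are characterized by vertex matrices \cite{GarAlAdm,JohSmi02}, and inverse M-matrix completions were studied in terms of the pattern of specified entries in \cite{Hog,JohSmi96}. Known $\forall\exists\R$-complete problems include the Hausdorff distance of semialgebraic sets \cite{JunKleMil,SchSte} and variants of area universality \cite{Dob}. The idea of a universality theorem goes back to Mn\"ev \cite{Mne}.

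\section{Quantified formulas}

A \emph{term} is an expression built from variables and constants by addition, subtraction and multiplication. A \emph{strict formula} is built from atoms $\tau>0$, where $\tau$ is a term, by conjunctions and disjunctions. A \emph{nonstrict formula} is built in the same way from atoms $\tau\geq0$.

\begin{theorem}[Schaefer and \v{S}tefankovi\v{c} {\cite[Corollary~1.3]{SchSte}}]\label{thmSS}
Fix an alternating sequence $Q_1,\dots,Q_k$ of quantifiers. Deciding sentences
$$
Q_1x^1\in[1,2]^{n_1}\ \dots\ Q_kx^k\in[1,2]^{n_k}:\quad\varphi(x^1,\dots,x^k)
$$
is $Q_1\cdots Q_k\R$-complete, both for strict and for nonstrict formulas $\varphi$.
\end{theorem}

The interval used in \cite{SchSte} is $[-1,1]$, which differs by an affine substitution. The strict and the nonstrict versions follow from each other by negation.

For a formula $\varphi(x,y)$ with $x\in\R^m$ and $y\in\R^n$, put
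$$
S_\varphi:=\{x\in[1,2]^m;\ \exists y\in[1,2]^n:\varphi(x,y)\}.
$$
We allow $m=0$. The next lemma is a variant of the standard Tseitin encoding.

\begin{lemma}\label{lmQuad}
Given a strict formula $\varphi$, one can construct in polynomial time polynomials $q_1,\dots,q_J$ of degree at most two in $z_1,\dots,z_N$ such that $S_\varphi$ is the projection of
$$
\{z\in[1,2]^N;\ q_1(z)>0,\dots,q_J(z)>0\}
$$
to the first $m$ coordinates. The same holds for nonstrict formulas with $\geq$ in place of $>$.
\end{lemma}

\begin{proof}
Let $M$ be the product, over all occurrences of variables and constants in $\varphi$, of the factor $2$ for a variable and $\max(2,|c|)$ for a constant $c$. Then $M$ has polynomial size and bounds the absolute values of all subterms on the cube. Put $\Gamma=(2M+1)^L$, where $L$ is the length of $\varphi$.

Introduce variables $\varepsilon\in[0,1]$, $u_\tau\in[-M,M]$ for each subterm $\tau$, and $u_\psi\in[-M-1,M]$, $\lambda_\psi\in[0,1]$ for each subformula $\psi$. Impose $u_\varphi>0$ and
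\begin{align*}
&|u_\tau-\tau|<\varepsilon&&\text{if $\tau$ is a variable or a constant},\\
&|u_\tau-(u_\sigma*u_{\sigma'})|<\varepsilon&&\text{if }\tau=\sigma*\sigma',\quad *\in\{+,-,\cdot\},\\
&u_\psi<u_\tau-\Gamma\varepsilon&&\text{if $\psi$ is the atom }\tau>0,\\
&u_\psi<u_\alpha,\quad u_\psi<u_\beta&&\text{if }\psi=\alpha\wedge\beta,\\
&u_\psi<\lambda_\psi u_\alpha+(1-\lambda_\psi)u_\beta&&\text{if }\psi=\alpha\vee\beta.
\end{align*}
Define $\val(\psi)$ as $\tau$ for an atom, as the minimum for a conjunction, and as the maximum for a disjunction. Thus $\psi$ holds if and only if $\val(\psi)>0$.

In any solution, induction on the height $h$ of $\tau$ gives $|u_\tau-\tau|\leq(2M+1)^h\varepsilon\leq\Gamma\varepsilon$. A second induction gives $u_\psi\leq\val(\psi)$, so $\varphi$ holds. Conversely, suppose that $\varphi$ holds. Take $u_\tau=\tau$ and $u_\psi=\val(\psi)-(\Gamma+h_\psi)\varepsilon$, where $h_\psi$ is the height of $\psi$ and atoms have height one. This is a solution for small $\varepsilon>0$ and suitable $\lambda_\psi\in\{0,1\}$. It remains to rescale the new variables to $[1,2]$.

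For a nonstrict formula, use nonstrict inequalities and $\varepsilon=0$.
\end{proof}

\section{AE inverse nonnegativity}

Let $H=A^{-1}$. Lowering the entry $a_{ij}$ by $\tau$ multiplies the determinant by $1-\tau h_{ji}$. If this factor is nonzero, the Sherman--Morrison formula reads
\begin{align}\label{eqSM}
(A-\tau e_ie_j^T)^{-1}=H+\frac{\tau}{1-\tau h_{ji}}\,He_ie_j^TH.
\end{align}
Hence lowering an entry preserves inverse nonnegativity until a singular matrix is reached. For a regular $\im{A}$, the choice $A^\exists=\ul{A}^\exists$ therefore serves every good scenario. Any difficulty must come from the singular matrices in $\im{A}$.

Consider, for example,
$$
A=\begin{pmatrix}-1&0&1\\0&-1&1\\u&1&t\end{pmatrix},\qquad
A^{-1}=\diag(-1,-1,0)+\frac{1}{t+u+1}\,e\,(u,1,1),
$$
where $u\in[1,2]$ is universal and $t\in[-2,-1]$ is existential. The inverse is nonnegative exactly when $0<t+u+1\leq1$. So $t=-u$ always works, but no $t$ works for both $u=1$ and $u=2$.

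The existential entry here keeps $A$ close to a singular matrix with positive left and right null vectors. The link between such vectors and cofactors of constant sign is classical \cite{Kap}. Our construction uses the two null vectors to read each uncertain entry twice.

\subsection{Bordered matrices}

Let $C\in\R^{K\times K}$ be nonnegative with no zero row or column. For $v,w\in\R^K$, define
$$
X=\begin{pmatrix}-I&0&0&0\\ \diag(v)&-I&0&0\\0&C&-I&0\\0&0&\diag(w)&-I\end{pmatrix},\quad
r=\begin{pmatrix}e\\v\\Cv\\w\circ Cv\end{pmatrix},\quad
\ell=\begin{pmatrix}v\circ C^Tw\\C^Tw\\w\\e\end{pmatrix}.
$$
The vectors $a:=Xr=(-e;0;0;0)$ and $a':=X^T\ell=(0;0;0;-e)$ do not depend on $v$ and $w$.

A \emph{right test} is a linear form in $r$, and a \emph{left test} is a linear form in $\ell$. Tests may have constant terms, because both vectors contain $e$. A right test is \emph{sharp} if it has a positive coefficient at some coordinate of the last block $w\circ Cv$.

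Write a list of right tests as $Fr$ and a list of left tests as $G\ell$. We associate with them the matrix
\begin{align}\label{eqBorder}
A(v,w,t)=\begin{pmatrix}
I&0&0&-e\\
-G^T&X&0&G^Te-a\\
0&-F&I&0\\
0&(F^Te-a')^T&-e^T&t
\end{pmatrix}
\end{align}
and the interval $\im{t}=[-4e^TCe,0]$. Each of the parameters $v_k,w_k,t$ occupies a single entry, and no two of them share a row or a column.

\begin{lemma}\label{lmBorder}
The matrix \eqref{eqBorder} has the following properties.
\begin{enumerate}
\item[(i)]
If $v,w,t$ are real and $A(v,w,t)$ is inverse nonnegative, then all tests are nonnegative and all sharp tests are positive.
\item[(ii)]
If $v,w\in[1,2]^K$ and all tests are positive, then $A(v,w,t)$ is inverse positive for some $t\in\im{t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A(v,w,t)$, and let $B$ arise from $A$ by deleting the last row and column. It is triangular and nonsingular. Put
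$$
\xi=(e;\,r;\,Fr;\,1),\qquad \eta=(G\ell;\,\ell;\,e;\,1),\qquad s=t+w^TCv.
$$
Since $a'^Tr=\ell^Ta=-w^TCv$, direct multiplication gives $A\xi=A^T\eta=(0,\dots,0,s)^T$. Hence $A$ is singular for $s=0$, and otherwise
\begin{align}\label{eqInv}
A^{-1}=\begin{pmatrix}B^{-1}&0\\0&0\end{pmatrix}+\frac1s\,\xi\eta^T.
\end{align}

(i) The last row and column of \eqref{eqInv} give $s>0$, $\xi\geq0$ and $\eta\geq0$. Suppose that $f_{jk}>0$ for a coordinate $k$ of the last block of $r$. The $(3,2)$ block of $B^{-1}$ is $FX^{-1}$, and $X^{-1}e_k=-e_k$. Thus $A^{-1}$ has the entry $-f_{jk}+(Fr)_j\ell_k/s$. Its nonnegativity excludes $(Fr)_j=0$.

(ii) Here $\xi>0$ and $\eta>0$. For small $s>0$, the matrix \eqref{eqInv} is positive and $t=s-w^TCv$ lies in $\im{t}$.
\end{proof}

\subsection{Universality}

\begin{theorem}\label{thmUniv}
Given a strict formula $\varphi$, one can construct in polynomial time an interval matrix $\im{A}$ with a diagonal radius and with $m$ universal entries, all equal to $[1,2]$, such that for every scenario $x\in[1,2]^m$:
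\begin{enumerate}
\item[(i)]
if $x\in S_\varphi$, then some $A^\exists\in\im{A}^\exists$ makes the matrix inverse positive;
\item[(ii)]
if $x\notin S_\varphi$, then no real values of the existential entries, even outside their intervals, make the matrix inverse nonnegative.
\end{enumerate}
In particular, $S_\varphi$ is the set of good scenarios.
\end{theorem}

\begin{proof}
Take $q_1,\dots,q_J$ from Lemma~\ref{lmQuad}. We use \eqref{eqBorder} with $C=I$, and we index $v$ and $w$ by $0,1,\dots,N$ and by the pairs $ij$ with $1\leq i,j\leq N$. The products $p_k=v_kw_k$ are coordinates of both $r$ and $\ell$. Fix $w_0=\dots=w_N=1$ and write
$$
\delta=p_0-1,\qquad z_i=p_i=v_i\quad(i=1,\dots,N).
$$
All other coordinates of $v$ and $w$ range over $[1,2]$, and $t$ ranges over $\im{t}$. The entries $v_1,\dots,v_m$ are universal, and the other uncertain entries are existential.

Let $\hat q_k$ be the affine function obtained from $q_k$ by replacing each monomial $z_iz_j$ with $p_{ij}$. Let $\kappa$ bound the sum of the absolute values of the coefficients of each $q_k$. The right tests are
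\begin{gather*}
\delta,\qquad 1-\delta,\qquad z_i-1\ \text{ and }\ 2-z_i\quad(i>m),\\
\delta\pm(v_{ij}-z_i)\quad(\text{all }i,j),\qquad \hat q_k-(5\kappa+1)\delta\quad(\text{all }k).
\end{gather*}
The left tests are
$$
\delta\pm(w_{ij}-z_j)\quad(\text{all }i,j).
$$

(i) Extend $x$ to $z\in[1,2]^N$ with $q_k(z)>0$ for all $k$. By continuity, we can assume that $1<z_i<2$ for $i>m$. Put $v_{ij}=z_i$ and $w_{ij}=z_j$. All tests are positive for small $\delta>0$, so Lemma~\ref{lmBorder}(ii) applies.

(ii) Suppose that some real values make the matrix inverse nonnegative. The test $\delta=p_0-1$ is sharp. By Lemma~\ref{lmBorder}(i), we have $0<\delta\leq1$, $z\in[1,2]^N$, and
$$
|p_{ij}-z_iz_j|\leq|v_{ij}|\,|w_{ij}-z_j|+|z_j|\,|v_{ij}-z_i|\leq3\delta+2\delta.
$$
Therefore $q_k(z)\geq\hat q_k-5\kappa\delta\geq\delta>0$ for all $k$, and so $x\in S_\varphi$.

Finally, a permutation of the rows moves all uncertain entries to the diagonal. It only permutes the columns of the inverse.
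\end{proof}

Apart from the running time, the construction works equally well for real constants.

\begin{corollary}\label{corOpen}
Allow real endpoints. Every relatively open semialgebraic set $S\subseteq[1,2]^m$ is the set of good scenarios of an interval matrix with a diagonal radius and with scenario box $[1,2]^m$. If inverse positivity is required in place of inverse nonnegativity, then exactly these sets occur.
\end{corollary}

\begin{proof}
By the finiteness theorem \cite[Theorem~2.7.2]{BCR}, every open semialgebraic set is described by a strict formula. Apply this to the complement in $\R^m$ of the compact set $[1,2]^m\setminus S$, and use Theorem~\ref{thmUniv}. Conversely, inverse positivity is an open semialgebraic condition, so the scenarios admitting it form a relatively open semialgebraic set.
\end{proof}

The next corollary needs no complexity assumption. It rules out testing vertex scenarios, computing $A^\exists$ in binary notation in polynomial time, and applying \eqref{eqEA} to the pieces of a small subdivision of $\im{A}^\forall$.

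\begin{corollary}\label{corBad}
There are rational interval matrices of each of the following kinds. In (ii) and (iii), $k\geq1$ is arbitrary and the encoding length is polynomial in $k$.
\begin{enumerate}
\item[(i)]
There is one universal entry, and $\sqrt2$ is the only scenario that is not good.
\item[(ii)]
The interval matrix contains inverse positive matrices, but each of its rational inverse nonnegative members has an entry with denominator greater than $2^{2^k}$.
\item[(iii)]
The interval matrix is AE inverse nonnegative and has one universal entry, but at least $2^{2^k-1}$ different matrices $A^\exists$ are needed to serve all scenarios.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thmUniv} to $(x^2-2)^2>0$. The inequalities
$$
0<y_0-1<\tfrac12,\qquad 0<y_{i}-1<(y_{i-1}-1)^2\quad(i=1,\dots,k)
$$
are solvable and imply $y_k-1<2^{-2^k}$. For (ii), add $0<x-1<y_k-1$. For (iii), add $|x_1-x_2|<y_k-1$, apply the theorem, and then declare the entry $x_2$ existential. Each $A^\exists$ serves only scenarios $x_1$ from an interval of length $2^{1-2^k}$.
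\end{proof}

\subsection{Computational complexity}

Fix an alternating sequence $Q_1,\dots,Q_k$. In the problem of \emph{$Q_1\cdots Q_k$ inverse nonnegativity}, the uncertain entries are divided into $k$ possibly empty blocks, and the $i$th block is quantified by $Q_i$ over its intervals. We ask whether the resulting quantified statement $A^{-1}\geq0$ is true.

\begin{theorem}\label{thmPrefix}
The problem of $Q_1\cdots Q_k$ inverse nonnegativity is
\begin{enumerate}
\item[(i)] $Q_1\cdots Q_k\R$-complete if $Q_k=\exists$;
\item[(ii)] $Q_1\cdots Q_{k-1}\R$-complete if $Q_k=\forall$ and $k\geq2$;
\item[(iii)] polynomial if $Q_k=\forall$ and $k=1$.
\end{enumerate}
In particular, deciding AE inverse nonnegativity is $\forall\exists\R$-complete, and deciding \eqref{eqEA} is $\exists\R$-complete. All statements remain true for matrices with a diagonal radius, and also for inverse positivity.
\end{theorem}

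\begin{proof}
(i) Inverse nonnegativity means that $AY=I$ for some $Y\geq0$. Adding $Y$ to the last block proves membership. For hardness, take a strict sentence from Theorem~\ref{thmSS}, and apply Theorem~\ref{thmUniv} with $x=(x^1,\dots,x^{k-1})$ and $y=x^k$. For $i<k$, put the entries representing $x^i$ in the $i$th block. Put all other uncertain entries in the last block. The resulting statement is equivalent to the sentence.

(ii) By Theorem~\ref{thmKut}, the last block can be replaced by its lower and upper endpoints. The inverses of these two matrices are added to the preceding existential block, which proves membership. Hardness follows from (i) by leaving the last block empty.

(iii) This is Theorem~\ref{thmKut}.

For inverse positivity, use $Y>0$ and the bound $A^{-1}\geq\ol{A}^{-1}$ from Theorem~\ref{thmKut}.
\end{proof}

\begin{corollary}
Deciding whether a partial rational matrix has a real inverse nonnegative completion is $\exists\R$-complete, even if only diagonal entries are unspecified.
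\end{corollary}

\begin{proof}
Membership is as above. For hardness, apply Theorem~\ref{thmUniv} with $m=0$ and leave the uncertain entries unspecified.
\end{proof}

\section{Special classes}

We first bound the number of existential entries, while the number of universal ones stays arbitrary. Then we turn to inverse M-matrices.

\subsection{One existential entry}

The example at the beginning of Section~3 shows that \eqref{eqEA} is not necessary even for one existential entry. Nevertheless, this case has an exact polynomial test.

Let $n\geq2$. We call $C\in\R^{n\times(n-1)}$ \emph{admissible} if $Cx\geq0$ implies $x\geq0$, and $y^TC=0$ for some nonzero $y\geq0$. The first condition forces full column rank. Hence $y$ is unique up to scaling, and the range of $C$ is $y^\perp$. Consequently,
\begin{align}\label{eqUnit}
y_i=0\quad\Longrightarrow\quad Cx=e_i\ \text{ for some }x\geq0.
\end{align}

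The following proof uses a connectedness argument in the spirit of Jansson \cite{Jan}.

\begin{lemma}\label{lmAdm}
Let $\im{C}$ be an $n\times(n-1)$ interval matrix. Suppose that $\ol{C}$ is admissible with left null vector $\bar y\geq0$, and let $P=\{i;\ \bar y_i>0\}$. Then all $C\in\im{C}$ are admissible if and only if the system
\begin{align}\label{eqLP}
y^T\ul{C}\leq0\leq y^T\ol{C},\qquad y\geq0,\qquad e^Ty=1,\qquad y_i=0
\end{align}
is infeasible for each $i\in P$.
\end{lemma}

\begin{proof}
For $y\geq0$, the first two inequalities say that $y^TC=0$ for some $C\in\im{C}$; this is the Oettli--Prager theorem \cite{OetPra}.

``Only if.'' Let $y$ solve \eqref{eqLP}, and let $y^TC=0$ with $C\in\im{C}$. Take $x$ from \eqref{eqUnit}. Then $0=\bar y^T\ol{C}x\geq\bar y^TCx=\bar y_i$, so $i\notin P$.

``If.'' Let $Z$ be the complement of $P$, and let the subscripts $P$ and $Z$ select rows. If $Z$ is empty, the corresponding matrices below are void. By \eqref{eqUnit}, there is a matrix $W\geq0$ with $\ol{C}_PW=0$ and $\ol{C}_ZW=I$. Its columns span the kernel of $\ol{C}_P$, because $\ol{C}$ has full column rank. For $C\in\im{C}$, write $C=\ol{C}-D$ with $D\geq0$. Then
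\begin{align}\label{eqCW}
C_PW=-D_PW,\qquad C_ZW=I-D_ZW.
\end{align}

First, the spectral radius of $D_ZW$ is less than one. Otherwise, we can set $D_P=0$ and scale $D_Z$ down so that it equals one. A left Perron vector $u\geq0$, $u\neq0$, then satisfies $u^TC_ZW=0$. Thus $u^TC_Z$ vanishes on the kernel of $\ol{C}_P=C_P$, and so $y_P^TC_P+u^TC_Z=0$ for some $y_P$. Adding a suitable real multiple of $\bar y_P$ makes $y_P$ nonnegative with a zero entry. After normalization, $(y_P,u)$ solves \eqref{eqLP} for some $i\in P$, a contradiction. In particular, $(I-D_ZW)^{-1}\geq0$ for all $C\in\im{C}$.

By \eqref{eqCW}, every left null vector $y$ of $C$ satisfies
$$
y_Z^T=y_P^TD_PW(I-D_ZW)^{-1}.
$$
So $y$ is determined by $y_P$, and $y_P\geq0$ implies $y\geq0$. By the assumption, $y_P\geq0$ and $y\neq0$ even imply $y_P>0$.

Let $\mathcal S$ be the set of those $C\in\im{C}$ that have a nonzero left null vector with $y_P\geq0$. It is closed and contains $\ol{C}$. For $C\in\mathcal S$, the left null space is a line. Indeed, otherwise its projection to the coordinates in $P$ would have dimension at least two and contain a positive vector. It would then contain a nonzero vector on the boundary of the nonnegative orthant, which we have excluded. Hence $C$ has rank $n-1$, the null vector varies continuously near $C$, and $y_P>0$ persists. Thus $\mathcal S$ is also open in $\im{C}$, and so $\mathcal S=\im{C}$.

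Finally, take $C\in\im{C}$ with its null vector $y\geq0$. If $y_i=0$, then $i\in Z$, and we put $x^i=W(I-D_ZW)^{-1}e_i\geq0$. By \eqref{eqCW}, we have $C_Zx^i=e_i$ and $C_Px^i\leq0$. From $y^TCx^i=0$ and $y_P>0$ we get $C_Px^i=0$, so $Cx^i=e_i$. Now let $Cx\geq0$. Since $y^TCx=0$, the vector $Cx$ is a nonnegative combination of those $e_i$ for which $y_i=0$. By full column rank, $x$ is the same combination of the vectors $x^i$. Hence $x\geq0$.
\end{proof}

By permuting rows and columns, we can move the existential entry to position $(n,n)$.

\begin{theorem}\label{thmOne}
Let $\im{A}$ be of order $n\geq2$, and let $\im{a}_{nn}$ be its only existential entry. Let $\im{C}$ consist of its first $n-1$ columns and $\im{R}$ of its first $n-1$ rows. Then $\im{A}$ is AE inverse nonnegative if and only if
\begin{enumerate}
\item[(i)] the scenarios $\ul{A}^\forall$ and $\ol{A}^\forall$ are good, and
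\item[(ii)] all matrices in $\im{C}$ and in $\im{R}^T$ are admissible.
\end{enumerate}
This can be decided in polynomial time.
\end{theorem}

\begin{proof}
``Only if.'' The first $n-1$ columns of an inverse nonnegative matrix form an admissible matrix, whose left null vector is the last row of the inverse. The same applies to the transpose.

``If.'' Let $A_0,A_1\in\im{A}$ be inverse nonnegative matrices with scenarios $\ul{A}^\forall$ and $\ol{A}^\forall$, respectively. Fix any scenario, and let $A(t)$ be the matrix with this scenario and with $t$ at position $(n,n)$. Put $A=A(\ol{a}_{nn})$. Let $C$ consist of its first $n-1$ columns, and let $y\geq0$ be a nonzero left null vector of $C$.

We have $y^TA=\alpha e_n^T$ for some $\alpha$. Since $A\geq A_0$, the vector $u=A_0^{-1}e\geq0$ satisfies $Au\geq e$. Therefore $\alpha u_n\geq y^Te>0$, and so $\alpha>0$. As $C$ has full column rank, $A$ is nonsingular. The last row of $H=A^{-1}$ is $y^T/\alpha\geq0$. Moreover, if $h_{nj}=0$, then the $j$th column of $H$ is nonnegative by admissibility of $C$. The same reasoning applies to $A^T$. Thus the last row and column of $H$ are nonnegative, and
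$$
h_{ij}<0\quad\Longrightarrow\quad h_{in}h_{nj}>0.
$$
Now lower the entry $(n,n)$ by $\tau$, where $\tau\geq0$ and $\tau h_{nn}<1$. The factor $\tau/(1-\tau h_{nn})$ in \eqref{eqSM} attains all nonnegative values. Hence $A(t)$ is inverse nonnegative for some real $t\leq\ol{a}_{nn}$. If $t\geq\ul{a}_{nn}$, we are done. Otherwise $A(t)\leq A(\ul{a}_{nn})\leq A_1$, and $A(\ul{a}_{nn})$ is inverse nonnegative by Theorem~\ref{thmKut}.

The determinant and the cofactors of $A(t)$ are affine in $t$. For each sign of the determinant, (i) therefore amounts to linear inequalities in one variable. If (i) holds, then $\ol{C}$ and $\ol{R}^T$ are admissible, and Lemma~\ref{lmAdm} reduces (ii) to at most $2n$ linear programs.
\end{proof}

\subsection{A fixed number of existential entries}

\begin{theorem}\label{thmFew}
Fix $d$. For interval matrices with at most $d$ existential entries, deciding AE inverse nonnegativity belongs to $\forall\R$. It is co-NP-hard for $d\geq2$ and $\forall\R$-complete for $d\geq3$.
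\end{theorem}

\begin{proof}
\emph{Membership.} For a given scenario, $\det A$ and $\adj A$ are multiaffine in the existential entries, and their coefficients are obtained from at most $2^d$ evaluations. The scenario is good if and only if the conditions $\det A\neq0$ and $(\det A)\adj A\geq0$ can be met in a box of dimension at most $d$. For fixed $d$, this is decided by polynomially many arithmetic operations and comparisons \cite{Ren}. So a real machine without irrational constants can guess and verify a scenario that is not good in polynomial time. Such problems form exactly the class $\exists\R$; see \cite[Section~1]{SchSte}.

\emph{Two entries.} Let $E$ be the adjacency matrix of a graph on $n$ vertices. Given an integer $\gamma$, it is co-NP-hard to decide whether $\mu:=\min\{x^TEx;\ x\in\{\pm1\}^n\}$ exceeds $\gamma$, since this is the complement of the maximum cut problem \cite{GarJohSto}. Put
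$$
C'=\begin{pmatrix}E/3&n^2I\\n^2I&n^2I\end{pmatrix},\qquad
\alpha=\frac12\begin{pmatrix}3e\\-e\end{pmatrix},
$$
$$
Q=\diag(\alpha)C'+C'\diag(\alpha)=\begin{pmatrix}E&n^2I\\n^2I&-n^2I\end{pmatrix}.
$$
Consider $\beta=(2w-3e)^TQ(2v-3e)$ for $v,w\in[1,2]^{2n}$. Its minimum is attained at a vertex. There $2v-3e=(x;x')$ and $2w-3e=(y;y')$ are sign vectors, and
$$
\beta=y^TEx+n^2\sum_{i=1}^n(y_ix_i'+y_i'x_i-y_i'x_i').
$$
The minimum of the $i$th summand over $x_i',y_i'$ is $-3$ if $x_i=y_i$, and $-1$ otherwise. Since $|y^TEx|\leq n^2$, we obtain $\min\beta=\mu-3n^3$.

Use \eqref{eqBorder} with $C=\diag(1,C')$, where the additional first coordinate has index $0$. Fix $w_0=1$. Let $v_0\in[1,2]$ and $t\in\im{t}$ be existential, and let the other coordinates be universal in $[1,2]$. Then $v_0$ is a coordinate of both $r$ and $\ell$. The identity
$$
w^TQv=\alpha^T(w\circ C'v)+\alpha^T(v\circ C'^Tw)
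$$
shows that $\beta+3n^3-\gamma-\frac12=f+g$ for a right test $f$ and a left test $g$ not involving $v_0$. Choose $L$ greater than $|f|$ and $|g|$ on the whole box. Take the right test $f+L(2v_0-3)$ and the left test $g-L(2v_0-3)$. If $f+g>0$, both can be made equal to $(f+g)/2$. By Lemma~\ref{lmBorder}, a scenario is therefore good if $f+g>0$, and it is not good if $f+g<0$. The minimum of $f+g$ is $\mu-\gamma-\frac12$, so the matrix is AE inverse nonnegative if and only if $\mu>\gamma$.

\emph{Three entries.} By Theorem~\ref{thmSS} and Lemma~\ref{lmQuad}, solvability of a quadratic system $q_k(z)\geq0$ in $[1,2]^N$ is $\exists\R$-hard. We use $C=I$ and the notation $z_i,p_k,\hat q_k$ from the proof of Theorem~\ref{thmUniv}. This time, only $w_1,\dots,w_N$ are fixed to $1$. The entries $v_0,w_0\in[1,2]$ and $t\in\im{t}$ are existential, and the others are universal in $[1,2]$. The quadratic system is solvable if and only if some scenario makes all the functions
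$$
\pm(v_{ij}-z_i),\qquad\pm(w_{ij}-z_j),\qquad-\hat q_k
$$
nonpositive. Let $T$ be their number. Write the $j$th one as $f_j+g_j$, where $f_j$ is a right test, $g_j$ is a left test, and one of the two is identically zero. After positive scaling, $|f_j|$ and $|g_j|$ are less than $1/(8T^2)$ on the whole box.

Put $\rho_k=1+k/(2T)$ for $k=0,\dots,2T$. The chords of the square root,
$$
h_k(p)=\frac{p+\rho_{k-1}\rho_k}{\rho_{k-1}+\rho_k}\qquad(k=1,\dots,2T),
$$
satisfy
\begin{align}\label{eqChord}
h_k(\rho^2)-\rho=\frac{(\rho-\rho_{k-1})(\rho-\rho_k)}{\rho_{k-1}+\rho_k}.
\end{align}
For each $j$ and each $k\in\{2j-1,2j\}$, take the right test $h_k(p_0)-v_0+f_j$ and the left test $h_k(p_0)-w_0+g_j$. The right tests are sharp. We claim that a scenario is good if and only if $f_j+g_j>0$ for some $j$.

Suppose that all $f_j$ and $g_j$ are nonpositive and the matrix is inverse nonnegative. Choose $k$ with $\rho_{k-1}\leq\sqrt{p_0}\leq\rho_k$. By Lemma~\ref{lmBorder}(i) and \eqref{eqChord}, we have $v_0<h_k(p_0)\leq\sqrt{p_0}$ and $w_0\leq\sqrt{p_0}$. This contradicts $p_0=v_0w_0$.

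Conversely, suppose that $f_j>0$, so that $g_j=0$. Put $v_0=w_0=\rho_{2j-1}\in(1,2)$. For $k\notin\{2j-1,2j\}$, the value \eqref{eqChord} at $\rho_{2j-1}$ is at least $1/(8T^2)$, so the corresponding tests are positive. The two remaining right tests equal $f_j>0$, and the two remaining left tests vanish. Increase $v_0$ slightly and decrease $w_0$ so that $p_0$ stays fixed. All tests become positive, and Lemma~\ref{lmBorder}(ii) applies. The case $g_j>0$ is symmetric.

Thus the matrix is AE inverse nonnegative if and only if the quadratic system has no solution.
\end{proof}

\subsection{Inverse M-matrices}

A nonsingular matrix $A\geq0$ is an \emph{inverse M-matrix} if the off-diagonal entries of $A^{-1}$ are nonpositive. For a triangular matrix with unit diagonal, the sign condition on $A^{-1}$ already implies $A\geq0$ by the Neumann series. This class is universal too, and here the whole interval matrix can be regular.

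\begin{theorem}\label{thmIM}
Given a nonstrict formula $\varphi$, one can construct in polynomial time an upper triangular interval matrix with unit diagonal and with $m$ universal entries, all equal to $[1,2]$, such that for every scenario $x\in[1,2]^m$:
\begin{enumerate}
\item[(i)]
if $x\in S_\varphi$, then some $A^\exists\in\im{A}^\exists$ yields an inverse M-matrix;
\item[(ii)]
if $x\notin S_\varphi$, then no real values of the existential entries yield an inverse M-matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the inequalities $q_j(z)\geq0$ from Lemma~\ref{lmQuad}. Call $z_i$ and $3-z_i$ \emph{literals}. By the identities
$$
-z_iz_k=z_i(3-z_k)-3z_i,\qquad -z_i=(3-z_i)-3,\qquad 3\lambda=\lambda z_1+\lambda(3-z_1),
$$
we can write the $j$th inequality as
\begin{align}\label{eqLit}
\sum_kc_{jk}\lambda_{jk}\mu_{jk}\leq\gamma_j,
\end{align}
where $c_{jk}>0$ and $\lambda_{jk},\mu_{jk}$ are literals. We use blocks
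$$
T(u,v,\gamma)=\begin{pmatrix}1&u^T&\gamma\\0&I&v\\0&0&1\end{pmatrix},\qquad
T(u,v,\gamma)^{-1}=\begin{pmatrix}1&-u^T&u^Tv-\gamma\\0&I&-v\\0&0&1\end{pmatrix}.
$$
Let $X$ be block diagonal, with a block $T((z_i,z_i')^T,e,3)$ for each $i$ and a block $T(u_j,v_j,\gamma_j)$ for each $j$. The entries $z_i,z_i',v_{jk}$ range over $[1,2]$, and $u_{jk}$ ranges over $[c_{jk},2c_{jk}]$. Only $z_1,\dots,z_m$ are universal. Put $\lambda^*=z_i'$ for the literal $\lambda=z_i$, and $\lambda^*=z_i$ for $\lambda=3-z_i$. Consider the linear conditions
\begin{align}\label{eqLin}
z_i\geq1,\qquad z_i'\geq1,\qquad u_{jk}/c_{jk}+\lambda_{jk}^*\geq3,\qquad v_{jk}+\mu_{jk}^*\geq3.
\end{align}

Suppose that real values satisfy \eqref{eqLin} and make $X$ an inverse M-matrix. Then $z_i+z_i'\leq3$, so $z\in[1,2]^N$, $u_{jk}\geq c_{jk}\lambda_{jk}>0$ and $v_{jk}\geq\mu_{jk}>0$. Together with $u_j^Tv_j\leq\gamma_j$, this gives \eqref{eqLit}. Conversely, let $z\in[1,2]^N$ satisfy \eqref{eqLit}. Then $z_i'=3-z_i$, $u_{jk}=c_{jk}\lambda_{jk}$ and $v_{jk}=\mu_{jk}$ lie in their intervals, satisfy \eqref{eqLin}, and make $X$ an inverse M-matrix.

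It remains to enforce \eqref{eqLin} by a constant border. Let
$$
A=\begin{pmatrix}I&F&H\\0&X&G\\0&0&I\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}I&-FX^{-1}&FX^{-1}G-H\\0&X^{-1}&-X^{-1}G\\0&0&I\end{pmatrix}.
$$
Choose $L\geq1$ that bounds all row and column sums of $|X^{-1}|$ on the box. The indices of each block $T$ have \emph{levels} $1,2,3$ according to the displayed partition. An uncertain entry lies at a position $\nu=(\alpha,\beta)$, where $\beta$ is one level above $\alpha$.

Define two vectors supported on the block containing $\nu$. The vector $f_\nu$ equals $1$ at $\alpha$, equals $L^k$ at the indices $k\geq1$ levels above $\alpha$, and is zero elsewhere. The vector $g_\nu$ equals $1$ at $\beta$, equals $L^k$ at the indices $k\geq1$ levels below $\beta$, and is zero elsewhere. By the choice of $L$, we have $f_\nu^TX^{-1}\geq0$ and $X^{-1}g_\nu\geq0$ on the box. Only the positions $(\alpha,\alpha)$, $(\beta,\beta)$ and $(\alpha,\beta)$ contribute to $f_\nu^TX^{-1}g_\nu$. Hence, for all real values of the uncertain entries,
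$$
f_\nu^TX^{-1}g_\nu=2L-X_\nu.
$$

The $s$th condition in \eqref{eqLin} has the form $\sum_\nu a_\nu X_\nu\geq b$, where $a_\nu>0$ and the positions $\nu$ lie in different blocks. Let the $s$th row of $F$ be $\sum_\nu a_\nu f_\nu^T$, let the $s$th column of $G$ be $\sum_\nu g_\nu$, and put $h_{ss}=2L\sum_\nu a_\nu-b$. Then
$$
(FX^{-1}G-H)_{ss}=b-\sum_\nu a_\nu X_\nu.
$$
Choose the other entries of $H$ as upper bounds for the corresponding entries of $FX^{-1}G$ on the box. All these numbers can be computed in polynomial time.

If $A$ is an inverse M-matrix, then so is $X$, and \eqref{eqLin} holds. For values in the box, the converse is true as well. This proves (i) and (ii).
\end{proof}

\begin{corollary}\label{corIM}
The following statements hold for inverse M-matrices.
\begin{enumerate}
\item[(i)]
For a fixed alternating prefix with $Q_k=\exists$, the $Q_1\cdots Q_k$ inverse M-matrix property is $Q_1\cdots Q_k\R$-complete. In particular, the AE version is $\forall\exists\R$-complete.
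\item[(ii)]
Deciding whether a partial rational matrix has a real inverse M-matrix completion is $\exists\R$-complete.
\item[(iii)]
With real endpoints allowed, every closed semialgebraic subset of $[1,2]^m$ occurs as the set of scenarios that can be completed to an inverse M-matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
For membership in (i) and (ii), quantify the inverse existentially. Hardness follows from Theorems~\ref{thmSS} and~\ref{thmIM} as in the proof of Theorem~\ref{thmPrefix}, with $m=0$ for (ii). For (iii), the finiteness theorem applied to the complement describes the set by a nonstrict formula.
\end{proof}

\section{Conclusion}

The polynomial tests for AE M-matrices and AE H-matrices have no counterpart for inverse nonnegative matrices or inverse M-matrices unless $\forall\exists\R=\mathrm{P}$. For inverse nonnegativity, tractability ends between one and two existential entries, provided that $\mathrm{P}\neq\mathrm{NP}$.

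Two questions remain open. For two existential entries, we know only that the problem is co-NP-hard and lies in $\forall\R$. Also, our reductions rely on entries that are known exactly, and we do not know whether $\forall\exists\R$-completeness persists when $A_\Delta>0$.

\end{document}
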